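# Personalized PCA: When Does Misalignment Certify a Local Optimum?

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized PCA (PerPCA) separates global from local principal components by solving a nonconvex problem. Its recovery guarantees concern the global optimum, which local search is only known to find from a nearby start. We ask whether one can tell from the output that the search has succeeded. The natural statistic is the estimated misalignment $\theta_{est}$ of the fitted local components, introduced by Shi and Al Kontar as a heuristic for choosing ranks.

Consider $r$ global components with uncorrelated scores, and let $\kappa$ be the condition number. We prove that if $\kappa<r/(r-1)$, a second-order stationary point of the population problem is the ground truth exactly when $\theta_{est}>0$. The threshold is sharp for every $r\ge2$. If all clients rank the global components in the same strict order, the conclusion holds for every $\kappa$. The certificate is stable under sampling error. Under either condition, with enough clients in general position, the PerPCA algorithm reaches the global optimum from almost every initialization.

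## 1 Introduction

Datasets from related sources often contain both common and source-specific patterns. PerPCA (Shi and Al Kontar, 2024) describes them by global principal components (PCs), used by all clients, and local PCs, each used by one client. Both are fitted by minimizing a reconstruction error. They are identifiable when the true local PCs are *misaligned*, meaning that no direction is local to every client.

The fitting problem is nonconvex. In ordinary PCA this is harmless, since every local optimum is global. In PerPCA, the algorithm is known to approach stationarity from any start, but to recover the truth only from a good one. A practitioner therefore obtains a decomposition with no guarantee that it is the right one.

One diagnostic is readily available: the misalignment $\theta_{est}$ of the *fitted* local PCs. Shi and Al Kontar (2024, Section 7.1.6) observe that it collapses when the local rank is too large, and suggest monitoring it when choosing ranks. This leads to our question.

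> *If a locally optimal fit has misaligned local PCs, must it be correct?*

We find two kinds of bad local optima. In the first, the local PCs have absorbed a global PC, and $\theta_{est}=0$ exposes the error. In the second, global PCs are lost while $\theta_{est}$ looks normal. We determine the exact condition number at which the second kind appears.

### 1.1 Main contributions

- **Certificate.** If $\kappa<r/(r-1)$, or if the clients agree on a strict ranking of the global PCs, the ground truth is the only second-order stationary point with $\theta_{est}>0$ (Theorem 1).
- **Sharpness.** For every $r\ge2$, the conclusion fails at $\kappa=r/(r-1)$. Above this value there are strict local minima whose global PCs are orthogonal to the true ones (Theorem 2).
- **Finite samples.** For $\kappa<1+1/r$, we bound the error of the global PCs at every second-order stationary point in terms of the observable $\theta_{est}$ (Theorem 4). For large samples, the certificate holds under the full hypotheses of Theorem 1 (Theorem 5).
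- **Convergence.** Under those hypotheses, and with enough generic clients, the algorithm needs no special initialization (Corollary 8).

### 1.2 Organization

Section 2 reviews related work and notation, and Section 3 sets up the problem. Section 4 treats population covariances, Section 5 sample covariances, and Section 6 the algorithm. Section 7 concludes. Full proofs are in the appendices.

## 2 Preliminaries

### 2.1 Related work

**Shared and unique features.** Least-squares decompositions of this type go back to JIVE (Lock et al., 2013). The closest work is Shi and Al Kontar (2024), who bound the statistical error of the global optimum and prove local linear convergence. Shi, Fattahi and Al Kontar (2023) prove a local result for a factorized variant. They observe that random initialization usually succeeds, and leave its analysis open. We address the corresponding question for PerPCA.

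**Spectral methods.** The shared subspace can also be estimated by intersecting the clients' principal subspaces (Feng et al., 2018; Yang and Ma, 2025; Song et al., 2026). These methods avoid local search, and their guarantees do not describe the local optima of the reconstruction error. They also show that our negative results concern local search rather than computational hardness.

**Nonconvex landscapes.** Spurious local optima are absent in PCA (Baldi and Hornik, 1989), in several low-rank problems (Ge et al., 2017), and in heteroscedastic PCA (Wang et al., 2026). We borrow from this literature the strategy of combining Hessian tests with a multiple of the first-order condition. Zhang (2022) finds a sharp condition-number threshold, equal to 3, for Burer–Monteiro factorization. These results do not cover a subspace that competes with a separate local subspace on each client. Our passage from population to sample is a standard perturbation argument, in the spirit of Mei et al. (2018).

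### 2.2 Notations

We write $P_U$ for the orthogonal projection onto a subspace $U$. In matrix expressions, $U$ also denotes an orthonormal basis of that subspace. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are listed with multiplicity. The *compression* of a symmetric matrix $S$ to a subspace $H$ is $P_HSP_H$, viewed as an operator on $H$.

## 3 What Does Estimated Misalignment Detect?

### 3.1 Model

Fix a global rank $r\ge1$ and local ranks $r_1,\dots,r_N\ge1$, with $k_i=r+r_i<d$. Let $\mathcal M$ be the compact manifold of tuples $X=(U,V_1,\dots,V_N)$ of subspaces of $\mathbb R^d$ with $\dim U=r$, $\dim V_i=r_i$ and $V_i\perp U$. Put $W_i=U\oplus V_i$ and $Q_i=I-P_{W_i}$. Given covariance matrices $S_i$, PerPCA minimizes

$$\ell(X)=\sum_{i=1}^N\operatorname{Tr}(S_iQ_i)$$

over $\mathcal M$. A *second-order stationary point* (SOSP) is a point where $\ell$ has zero gradient and positive semidefinite Hessian. Every local minimum is an SOSP. The estimated misalignment is

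$$\theta_{est}(X)=1-\lambda_{1}\Big(\frac1N\sum_{i=1}^NP_{V_i}\Big).$$

It vanishes exactly when the $V_i$ share a nonzero vector.

Let $\Sigma_i$ be the population covariance of client $i$, and let $\nu_i=\lambda_{k_i+1}(\Sigma_i)$.

**Assumption 3.1 (Uncorrelated scores).** There are orthonormal vectors $e_1,\dots,e_r$ such that, for all $i$ and $q$,
$$\Sigma_ie_q=\mu_{i,q}e_q,\qquad \mu_{i,q}\ge\lambda_{k_i}(\Sigma_i)>\nu_i .$$

The ground truth $X^\star$ consists of $U^\star=\operatorname{span}(e_1,\dots,e_r)$ and the orthogonal complements $V_i^\star$ of $U^\star$ in the top-$k_i$ eigenspaces of the $\Sigma_i$.

**Assumption 3.2 (Misalignment).** $\theta:=\theta_{est}(X^\star)>0$.

Under these assumptions, $X^\star$ is the unique global minimum of the population problem $S_i=\Sigma_i$.

Assumption 3.1 holds in the generative model of PerPCA when the scores are uncorrelated and the noise is isotropic. Such common eigenvectors also appear in Flury (1987) and Li et al. (2026). The assumption is stronger than Assumption 4.1 of Shi and Al Kontar (2024), which only requires $U^\star\oplus V_i^\star$ to be invariant. Appendix D.3 shows that the weaker assumption is not enough for our results.

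We define the condition number as

$$\kappa=\max_{i,q}\frac{\lambda_1(\Sigma_i)-\nu_i}{\mu_{i,q}-\nu_i}.$$

Without noise, this is the largest ratio, within a client, between the variance of the strongest PC and that of the weakest global PC.

### 3.2 Absorbed points

We call $X$ *absorbed* if some $e_q\notin U$ lies in every $W_i$, and each $W_i$ is invariant under $\Sigma_i$. At such a point, $(I-P_U)e_q$ lies in every $V_i$, so $\theta_{est}(X)=0$. An absorbed point is never a strict local minimum, because $U$ can rotate inside $U+\operatorname{span}(e_q)$ without changing any $W_i$.

It can still be a bad local minimum. Take $r=r_1=r_2=1$ and
$$\Sigma_1=\operatorname{diag}(2,2,0),\qquad \Sigma_2=\operatorname{diag}(2,0,1).$$
Here $U^\star$ is the first axis, $\kappa=1$ and $\ell(X^\star)=0$. Let $U$ be the second axis, and let $V_1=V_2$ be the first. This point is a local minimum with $\ell=1$ (Appendix D.2). Good conditioning alone therefore cannot make every local optimum correct.

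## 4 Are Misaligned Local Optima Correct?

### 4.1 A certificate

Under either of two conditions, absorption is the only way to fail.

**Theorem 1.** *Let $S_i=\Sigma_i$ satisfy Assumptions 3.1 and 3.2, together with at least one of the following conditions:*

- *(A) $(r-1)\kappa<r$;*
- *(B) $\mu_{i,1}>\mu_{i,2}>\dots>\mu_{i,r}$ for every $i$.*

*Then every SOSP other than $X^\star$ is absorbed. Consequently, $X^\star$ is the only strict local minimum, and every SOSP $X$ satisfies*
$$X=X^\star\iff\theta_{est}(X)>0 .$$

Both conditions are automatic when $r=1$. Neither involves $d$, $N$ or the size of $\theta$. Condition (B) allows the local PCs to be arbitrarily stronger than the global ones.

### 4.2 Sharpness

**Theorem 2.** *Let $r\ge2$, $d\ge2r$ and $\kappa\ge r/(r-1)$. There is a noiseless instance with $N=r^2$ diagonal covariance matrices, local ranks $r-1$ and condition number $\kappa$ that satisfies Assumptions 3.1 and 3.2 and has an SOSP $X$ with*
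$$U\perp U^\star,\qquad \theta_{est}(X)=\theta=1/r .$$
*If $\kappa>r/(r-1)$, the Hessian at $X$ is positive definite. In that case, by adding clients and dimensions, one can also make $\theta_{est}(X)=\theta$ arbitrarily close to 1.*

Thus $r/(r-1)$ is the exact threshold, and greater misalignment does not raise it. At the bad point, the diagnostic even takes its true value.

The global variances in the construction can be arbitrarily close to each other, so a slight disagreement about their ranking is enough. Above the threshold, the wrong subspace $U$ can also be chosen to be the top eigenspace of the pooled covariance. This is the subspace that the default initialization of PerPCA approximates.

### 4.3 Proof sketch for Theorem 1 and key lemma

The proof treats one global PC at a time.

**Lemma 3.** *Let $X$ be an SOSP for symmetric matrices $S_i$. Let $e\notin U$ be a unit vector with $S_ie=\mu_ie$ for all $i$. Suppose that for some $t\in\{1,\dots,r\}$,*
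$$t\mu_i>(t-1)\lambda_1(S_i)+\lambda_{t+r_i+1}(S_i)\quad\text{for all }i. \tag{1}$$
*Then every $W_i$ contains $e$ and is invariant under $S_i$.*

Condition (A) is the case $t=r$. Under condition (B), we apply the case $t=1$ to the global PCs in decreasing order.

To see where (1) comes from, consider a client that misses $e$. It must waste a fitted direction on noise. Rotating that direction toward $e$ gains at least $\mu_i-\nu_i$, while rotating each of the other $r-1$ directions of $U$ costs at most $\lambda_1-\mu_i$. Clients may waste different directions, so we sum over all $r$ rotations. The total gain is positive when $\mu_i-\nu_i>(r-1)(\lambda_1-\mu_i)$, which is (A).

This count describes the case $e\perp U$. At a general angle, the local PCs must move with $U$, which creates cross terms of either sign. We control them by giving half weight to the direction of $U$ nearest to $e$. The remaining terms then form a sum of squares (Lemma 10). Appendices A–C contain the proof.

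## 5 Does the Certificate Survive Sampling Error?

The vectors $e_q$ are generally not eigenvectors of the sample covariances. The following bound allows arbitrary symmetric $S_i$.

**Theorem 4.** *Let the $\Sigma_i$ satisfy Assumption 3.1, and suppose that*
$$\gamma:=\min_{i,q}\Big\{\mu_{i,q}-\frac{r\lambda_1(S_i)+\lambda_{k_i+1}(S_i)}{r+1}\Big\}>0 .$$
*Then every SOSP $X$ of the sample problem with $\theta_{est}(X)>0$ satisfies*
$$\|P_U-P_{U^\star}\|_F^2\le\frac{2}{\theta_{est}(X)\,\gamma^2}\cdot\frac1N\sum_{i=1}^N\|(S_i-\Sigma_i)P_{U^\star}\|_F^2 .$$

The bound has the same form as Theorem 1 of Shi and Al Kontar (2024). It does not require global optimality, and it replaces the unknown $\theta$ by $\theta_{est}$. The price is a stronger gap condition. At $S_i=\Sigma_i$, the condition $\gamma>0$ means $\kappa<1+1/r$. By Weyl's inequality, sampling changes $\gamma$ by at most $\max_i\|S_i-\Sigma_i\|_{op}$.

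For large samples, the hypotheses of Theorem 1 suffice.

**Theorem 5.** *Let the $\Sigma_i$ satisfy the hypotheses of Theorem 1, and fix $\theta_0\in(0,\theta)$. There is $\sigma_0>0$, depending on the $\Sigma_i$ and $\theta_0$, with the following property. If $\max_i\|S_i-\Sigma_i\|_{op}\le\sigma_0$, the sample problem has a unique global minimum, and this is its only SOSP with $\theta_{est}\ge\theta_0$. If $X^\star$ is the only SOSP of the population problem, the restriction $\theta_{est}\ge\theta_0$ can be dropped.*

Both proofs are in Appendix E.

## 6 Does PerPCA Need a Good Initialization?

An absorbed point requires one subspace to be in special position relative to every client. With enough generic clients, this cannot happen.

**Theorem 6.** *Let the $\Sigma_i$ satisfy Assumption 3.1 and either (A) or (B). Suppose that the eigenvalues of $\Sigma_i$ on $V_i^\star$ are simple eigenvalues of $\Sigma_i$, that $d\ge2r+\max_ir_i$, and that $N>r(d-r)$. Replace each $\Sigma_i$ by $O_i\Sigma_iO_i^T$, where the $O_i$ are independent and uniform among orthogonal matrices fixing $U^\star$ pointwise. Then, almost surely, $\theta>0$ and $X^\star$ is the only SOSP.*

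By *the algorithm* we mean Algorithm 2, choice 1, of Shi and Al Kontar (2024), with constant stepsize $\eta$.

**Proposition 7.** *For any given $S_i$ and all sufficiently small $\eta$, the algorithm converges in $\mathcal M$ from every initial point. For almost every initial point, the limit is an SOSP. Every stationary point with positive definite Hessian attracts a neighborhood of itself.*

Both proofs are in Appendix F.

**Corollary 8.** *For almost every instance in Theorem 6, if the $S_i$ are close enough to the $\Sigma_i$ and $\eta$ is small enough, the algorithm converges to the global minimum from almost every initial point. For $r\ge2$, the bound $r/(r-1)$ in (A) cannot be increased.*

**Proof.** The first claim follows from Theorems 5 and 6 and Proposition 7.

For the second, take the instance of Appendix D.1 with $\kappa>r/(r-1)$ and $d\ge3r-1$. Repeat all clients equally often until $N>r(d-r)$, and perturb the local variances slightly to make them simple. A minimum with positive definite Hessian persists under small perturbations. Hence, with positive probability over the $O_i$, a bad local minimum attracts an open set of initial points. ∎

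## 7 Conclusion

For uncorrelated scores, estimated misalignment certifies a local optimum of PerPCA when $\kappa<r/(r-1)$, and this threshold is exact. When the clients agree on a strict ranking of the global PCs, no bound on $\kappa$ is needed.

Some questions remain. Our examples have local ranks $r-1$, so the threshold could be higher for smaller local ranks. The radius $\sigma_0$ in Theorem 5 is not explicit. We also do not bound the number of communication rounds needed from a random start.

## Appendix A. Optimality conditions

Fix $X\in\mathcal M$ and a vector $y\perp U$. For each $i$, write $Q_iy=\zeta_iz_i$, where $z_i\in W_i^\perp$ is a unit vector. If $Q_iy=0$, any such $z_i$ may be used. Put
$$g_i=z_i^TS_iz_i,\qquad A_i=S_i-g_iI,\qquad K_i=V_i\oplus\operatorname{span}(z_i).$$
Note that $y\in K_i$. For $m\in U$ and $v\in V_i$, define
$$h_i(m,v)=(\zeta_im+v)^TA_i(\zeta_im+v)+2(y^Tv)(z_i^TA_im).$$

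**Lemma 9.** *If $X$ is an SOSP, then:*

- *(a) $z_i^TA_ip=0$ and $p^TA_ip\ge0$ for all $p\in K_i$;*
- *(b) $\sum_i\zeta_iz_i^TA_im=0$ for all $m\in U$;*
- *(c) $\sum_ih_i(m,v_i)\ge0$ for all $m\in U$ and $v_i\in V_i$.*

**Proof.** Let
$$U(\tau)=(I+\tau ym^T)U,\qquad z_i(\tau)=z_i-\tau v_i-\tau(\zeta_i-\tau y^Tv_i)m .$$
Direct substitution shows that $z_i(\tau)\perp U(\tau)$. The subspace $W_i^\perp\cap z_i^\perp$ is orthogonal to both $U(\tau)$ and $z_i(\tau)$. Taking $W_i(\tau)^\perp$ to be its sum with $\operatorname{span}(z_i(\tau))$ therefore defines a smooth curve $X(\tau)$ in $\mathcal M$. Since $\|z_i(\tau)\|^2=1+O(\tau^2)$,

$$\ell(X(\tau))-\ell(X)=\sum_i\frac{z_i(\tau)^TA_iz_i(\tau)}{\|z_i(\tau)\|^2}
=-2\tau\sum_iz_i^TA_i(\zeta_im+v_i)+\tau^2\sum_ih_i(m,v_i)+O(\tau^3). \tag{2}$$

At an SOSP, the linear term vanishes and the quadratic term is nonnegative. This gives (b) and (c). For (a), take $m=0$ and a single nonzero $v_i$, and use $z_i^TA_iz_i=0$. ∎

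## Appendix B. A matrix inequality

**Lemma 10.** *Let $H=\operatorname{span}(u_1,\dots,u_t)\oplus K$ be an orthogonal sum, where $t\ge2$ and the $u_j$ are orthonormal. Let $y\in K$ and $e=cu_1+sy$ be unit vectors, with $c,s>0$. Let $B\succeq0$ be an operator on $H$ with $Be=\varepsilon e$ and $\beta:=\lambda_1(B)>2\varepsilon$. Suppose that the quadratic form of $A=bI-B$ is nonnegative on $K$.*

*Put $m_1=u_1/\sqrt2$ and $m_j=u_j$ for $j\ge2$. Then for every $n\in K$ there are $p_1,\dots,p_t\in K\cap n^\perp$ such that*
$$\sum_{j=1}^t(m_j+p_j)^TA(m_j+p_j)\le\Big(t+\frac1{2c^2}\Big)(b-\varepsilon)+t\varepsilon-\beta . \tag{3}$$

**Proof.** Let $\xi$ be a top eigenvector of $B$ with $\|\xi\|^2=\beta$. Then $\xi\perp e$ and $B\succeq\xi\xi^T+\varepsilon ee^T$. Replacing $B$ by this smaller operator preserves the hypotheses and can only increase the left side of (3). So assume $B=\xi\xi^T+\varepsilon ee^T$.

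Write
$$\xi=\xi_0+a_1(su_1-cy)+\xi_2,\qquad \xi_0\in\operatorname{span}(u_2,\dots,u_t),\quad \xi_2\in K\cap y^\perp .$$
Let $a_0=\|\xi_0\|$ and $a_2=\|\xi_2\|$, so that $a_0^2+a_1^2+a_2^2=\beta$. Define $\omega$ by $b=\varepsilon s^2+\omega c^2$. Since $y^TAy=c^2(\omega-a_1^2)$, we have $\omega\ge a_1^2$.

With all $p_j=0$, the left side of (3) equals
$$\big(t-\tfrac12\big)b-a_0^2-\tfrac12(s^2a_1^2+\varepsilon c^2).$$
Using $b-\varepsilon=c^2(\omega-\varepsilon)$, we find that this exceeds the right side by exactly
$$\Gamma=a_2^2-\tfrac12(1+c^2)(\omega-a_1^2).$$
If $\Gamma\le0$, we are done. Assume from now on that $\Gamma>0$, and hence that $a_2>0$.

*Step 1: consequences of nonnegativity on $K$.* Let $f=\xi_2/a_2$. In the basis $(y,f)$, the form of $A$ has matrix
$$\begin{pmatrix}c^2(\omega-a_1^2)&ca_1a_2\\ ca_1a_2&b-a_2^2\end{pmatrix}\succeq0 .$$
Thus $\alpha:=a_2^2/b$ lies in $(0,1]$. The determinant condition reads
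$$a_1^2+\alpha\omega\le\omega . \tag{4}$$
It follows that
$$0<\Gamma\le\alpha b-\tfrac12(1+c^2)\alpha\omega=\tfrac12s^2\alpha(2\varepsilon-\omega). \tag{5}$$
In particular $0\le\omega<2\varepsilon$, and so $b<2\varepsilon$. Together with (4) and $\beta>2\varepsilon$, this gives
$$a_0^2=\beta-a_1^2-\alpha b>(1-\alpha)(2\varepsilon-\omega)\ge0 . \tag{6}$$

*Step 2: a sum of squares.* Choose a nonzero $p=p'y+p''f$ orthogonal to $n$. Put $\psi=cp'$ and $\chi=\xi^Tp=a_2p''-a_1\psi$. Then $p^TAp=\omega\psi^2+b(p'')^2-\chi^2$. By (4),
$$0\le\alpha\,p^TAp=\alpha\omega\psi^2+(\chi+a_1\psi)^2-\alpha\chi^2\le\omega\psi^2+2a_1\chi\psi+(1-\alpha)\chi^2 . \tag{7}$$
Also,
$$G:=\sum_j(m_j^TAp)^2=a_0^2\chi^2+\tfrac12s^2(a_1\chi+\varepsilon\psi)^2 .$$
Here $G>0$, because $a_0,\varepsilon>0$ and $(\chi,\psi)\ne(0,0)$. Combining (5) and (7),
$$\begin{aligned}
\frac2{s^2}\big(G-\Gamma\,p^TAp\big)
&\ge\frac{2a_0^2}{s^2}\chi^2+(a_1\chi+\varepsilon\psi)^2-(2\varepsilon-\omega)\big(\omega\psi^2+2a_1\chi\psi+(1-\alpha)\chi^2\big)\\
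&=\Big(\frac{2a_0^2}{s^2}-(1-\alpha)(2\varepsilon-\omega)\Big)\chi^2+\big(a_1\chi+(\omega-\varepsilon)\psi\big)^2 .
\end{aligned}$$
This is nonnegative by (6), so $\Gamma\,p^TAp\le G$.

*Step 3: the choice of $p_j$.* Take $p_j=-(\Gamma/G)(m_j^TAp)\,p$. Compared with $p_j=0$, the left side of (3) changes by $-2\Gamma+\Gamma^2p^TAp/G\le-\Gamma$. This proves (3). ∎

## Appendix C. Proof of Theorem 1

### C.1 Proof of Lemma 3

Write $e=cu_1+sy$, with unit vectors $u_1\in U$ and $y\perp U$, and with $c\ge0$ and $s>0$. Extend $u_1$ to an orthonormal family $u_1,\dots,u_t$ in $U$. We use the notation of Appendix A with $\zeta_i\ge0$, and call client $i$ *active* if $\zeta_i>0$. Our main task is to show that no client is active.

**First-order identity.** Since $y\in K_i$, Lemma 9(a) gives
$$c\,z_i^TA_iu_1=z_i^TA_ie=s\zeta_i(\mu_i-g_i). \tag{8}$$
Lemma 9(b) then yields
$$\sum_i\zeta_i^2(\mu_i-g_i)=0 . \tag{9}$$

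**Second-order test.** Call $p\in K_i$ *admissible* if $p\perp y-2\zeta_iz_i$. For such $p$, we have $y^TP_{V_i}p=\zeta_iz_i^Tp$. Hence Lemma 9(a) gives
$$h_i(m,\zeta_iP_{V_i}p)=\zeta_i^2(m+p)^TA_i(m+p).$$
Suppose we find $m_1,\dots,m_t\in U$ and a number $L$, common to all clients, such that every active client has admissible $p_1,\dots,p_t$ with
$$\sum_j(m_j+p_j)^TA_i(m_j+p_j)<L(\mu_i-g_i). \tag{10}$$
Multiply by $\zeta_i^2$ and sum, taking $v_i=0$ for inactive clients. If some client is active, the result contradicts Lemma 9(c) and (9).

**Compression.** Fix an active client and drop its index. Let $H=\operatorname{span}(u_1,\dots,u_t)\oplus K$. This space contains $e$ and has dimension $t+r_i+1$. Let $B\succeq0$ be the compression of $\lambda_1(S)I-S$ to $H$, and put
$$\varepsilon=\lambda_1(S)-\mu,\qquad b=\lambda_1(S)-g,\qquad \beta=\lambda_1(B).$$
Then $Be=\varepsilon e$ and $b-\varepsilon=\mu-g$, and the compression of $A$ to $H$ is $bI-B$. By the Courant–Fischer theorem and (1),
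$$\beta\ge\lambda_1(S)-\lambda_{t+r_i+1}(S)>t\varepsilon .$$
Let $x$ be a unit top eigenvector of $B$. Since $\beta>\varepsilon$, it is orthogonal to $e$. We distinguish three cases, which do not depend on the client.

*Case 1: $c>0$ and $t=1$.* Here $K$ is a hyperplane in $H$ that does not contain $e$. It therefore contains a unit vector $p\in\operatorname{span}(x,e)$ other than $\pm e$. By Lemma 9(a), $b\ge p^TBp>\varepsilon$. Thus $\mu>g$ for every active client, and (9) shows that there are none.

*Case 2: $c>0$ and $t\ge2$.* Lemma 10 with $n=y-2\zeta z$ gives (10) with $L=t+1/(2c^2)$.

*Case 3: $c=0$.* Now $y=e$, and (8) gives $g=\mu$. Hence $Ae=0$ and $b=\varepsilon$.

We claim that $z^TAm=0$ for all $m\in U$. Let $v=P_Ve=e-\zeta z$. If $v=0$, then $z=e$ and the claim is clear. Otherwise, note that $v^TAv=-\zeta v^TAz=0$. Apply Lemma 9(c) with $v$ in place of $y$. For our client $Qv=0$, so we may keep the same $z$. Choose the local direction $\tau v$ for this client and zero for the others. The sum in Lemma 9(c) is then a constant plus $2\tau\|v\|^2z^TAm$. It is nonnegative for every real $\tau$, which proves the claim.

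The claim and Lemma 9(a) give $Bz=\varepsilon z$, so $x\perp z$. Write $x=u+p$, with $u\in\operatorname{span}(u_1,\dots,u_t)$ and $p\in V$. The vector $p$ is admissible, because $y^Tp=e^Tx=0$ and $z^Tp=0$. Also $u\neq0$, because $x^TAx=\varepsilon-\beta<0$.

Take $m_j=u_j$ and $p_j=(u^Tu_j)p/\|u\|^2$. The left side of (10) is then the trace of a quadratic form on $\operatorname{span}(u_1,\dots,u_t)$. Evaluating this trace in an orthonormal basis that starts with $u/\|u\|$ bounds it by
$$\frac{\varepsilon-\beta}{\|u\|^2}+(t-1)\varepsilon\le t\varepsilon-\beta<0 .$$
So (10) holds with $L=0$.

**Invariance.** We have shown that every $\zeta_i$ is zero. Thus $y\in V_i$ and $e\in W_i$ for all $i$. Now $z_i$ may be any unit vector of $W_i^\perp$. Lemma 9(c), with $v_i=\tau y$ for one client and zero for the others, gives
$$\tau^2y^TA_iy+2\tau z_i^TS_im\ge0\quad\text{for all }\tau .$$
Hence $z_i^TS_im=0$ for all $m\in U$. Together with Lemma 9(a), this shows that $S_iW_i\subseteq W_i$. ∎

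### C.2 Completing the proof

Let $X$ be an SOSP. Suppose first that $U=U^\star$. By Lemma 9(a), $V_i$ and $W_i^\perp$ split $(U^\star)^\perp$ into invariant subspaces, and $V_i$ carries the largest eigenvalues. The eigengap forces $V_i=V_i^\star$, so $X=X^\star$.

Otherwise, let $q$ be the first index with $e_q\notin U$. Under (A), condition (1) holds for $e_q$ with $t=r$. Lemma 3 shows that $X$ is absorbed.

Under (B), restrict all matrices to $E=\operatorname{span}(e_1,\dots,e_{q-1})^\perp$. The points of $\mathcal M$ whose global space contains $e_1,\dots,e_{q-1}$ form a submanifold. On it, $\ell$ is the PerPCA objective on $E$ with global rank $r-q+1$. Hence $(U\cap E,V_1,\dots,V_N)$ is an SOSP of the restricted problem.

The restriction of $\Sigma_i$ to $E$ has at most $r_i+1$ eigenvalues that are at least $\mu_{i,q}$, since only $e_q$ and the local PCs can contribute. So (1) holds with $t=1$, and Lemma 3 again shows that $X$ is absorbed. The remaining assertions follow from Section 3.2. ∎

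## Appendix D. Proof of Theorem 2 and examples

We use coordinates $(\Delta,F_1,\dots,F_N)$ on the tangent space at $X$. Here $\Delta\in\mathbb R^{d\times r}$ has columns in $U^\perp$, and $F_i\in\mathbb R^{d\times r_i}$ has columns in $W_i^\perp$. Let $R_X(\Delta,F)$ be the point with global space $\operatorname{col}(U+\Delta)$ and total spaces $\operatorname{col}[U+\Delta,\,V_i+F_i]$. Near zero, $R_X$ is an analytic chart.

Suppose that for each $i$, the columns $a$ of $[U,V_i]$ are eigenvectors of $S_i$, with eigenvalues $\lambda_{i,a}$. Let $z$ range over an orthonormal eigenbasis of $W_i^\perp$, with eigenvalues $\lambda_{i,z}$. Let $\dot a$ be the column of $[\Delta,F_i]$ corresponding to $a$. Then, up to third-order terms,
$$\ell(R_X(\Delta,F))-\ell(X)=\sum_i\sum_{a,z}(\lambda_{i,a}-\lambda_{i,z})(z^T\dot a)^2 . \tag{11}$$
Indeed, the new total space is the graph of a map $T:W_i\to W_i^\perp$ that equals $Q_i[\Delta,F_i]$ to first order. To second order, its projection has diagonal blocks $I-T^TT$ and $TT^T$. The off-diagonal blocks do not contribute, because $S_i$ is block diagonal.

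### D.1 Proof of Theorem 2

Take $2r$ distinct coordinate vectors $e_1,\dots,e_r,w_1,\dots,w_r$, and fix $\rho\in(1,\kappa)$. Index the clients by pairs $(j,j')\in\{1,\dots,r\}^2$, and set
$$\Sigma_{j,j'}=e_je_j^T+\rho\sum_{q\ne j}e_qe_q^T+\kappa\sum_{q\ne j'}w_qw_q^T .$$
The true local space is $\operatorname{span}(w_q:q\ne j')$. The assumptions hold, the condition number is $\kappa$, and $\theta=1/r$.

Consider the point
$$U=\operatorname{span}(w_1,\dots,w_r),\qquad V_{j,j'}=\operatorname{span}(e_q:q\ne j).$$
It has $\theta_{est}=1/r$. By (11), it is stationary and its Hessian is diagonal in these coordinates.

The coefficient of $(e_j^T\dot w_q)^2$ comes from the $r$ clients with first index $j$. It equals
$$(r-1)(\kappa-1)-1=(r-1)\kappa-r .$$
The remaining entries of $\Delta$ have coefficient $r(r-1)\kappa$. The entries of the $F_i$ have coefficient $\rho-1$ or $\rho$. Hence the Hessian is positive semidefinite at the threshold and positive definite above it.

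Now let $\kappa>r/(r-1)$, and add $M$ clients. Each has variance $\tau$ on every $e_q$, and variance $\tau\rho$ on $r-1$ new coordinates of its own. These coordinates span both its true and its fitted local space. Its entries of $F$ have positive coefficients in (11), and it lowers each coefficient for $\Delta$ by at most $\tau$. So the Hessian stays positive definite for small $\tau$. The condition number is unchanged, and $\theta=\theta_{est}=1-r(r-1)/(r^2+M)$. ∎

In the instance with $r^2$ clients, the pooled variances are $(r-1)\kappa/r$ on $U$ and $(1+(r-1)\rho)/r$ on $U^\star$. Thus $U$ is the top pooled eigenspace whenever $\rho<\kappa-1/(r-1)$, as claimed in Section 4.2.

### D.2 The absorbed local minimum

In the example of Section 3.2, let $U$ be spanned by a unit vector $u=(u_1,u_2,u_3)$ with $u_2^2\ge u_1^2+\tfrac12$. This covers a neighborhood of the second axis. The loss of client $i$ is $z^T\Sigma_iz$ for some unit vector $z\perp u$.

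For any such $z$, we have $z^T\Sigma_1z=2(1-z_3^2)\ge2u_3^2$. By the Cauchy–Schwarz inequality,
$$u_2^2z_2^2=(u_1z_1+u_3z_3)^2\le\big(u_1^2+\tfrac12\big)(z_1^2+2u_3^2).$$
Hence $z^T\Sigma_2z=1+z_1^2-z_2^2\ge1-2u_3^2$. The total loss is therefore at least 1 throughout the neighborhood.

### D.3 Correlated scores

Let $(u,v,z)$ be the standard basis of $\mathbb R^3$, let $e=(z-2v)/\sqrt5$, and let all ranks equal one. Consider three clients with
$$\Sigma_\pm=\begin{pmatrix}2&\pm2&\pm1\\ \pm2&4&0\\ \pm1&0&1\end{pmatrix},\qquad \Sigma_0=M(uu^T+ee^T).$$
These are positive semidefinite matrices of rank two, and their ranges intersect exactly in $\operatorname{span}(e)$. So the instance is noiseless and identifiable.

Take $U=\operatorname{span}(u)$, $V_\pm=\operatorname{span}(v)$ and $V_0=\operatorname{span}(e)$. This point has $\ell=2$ and $\theta_{est}>0$.

Let $z_0$ be a unit normal to $W_0$. Use the expansion (2), which holds at every point, with $m=u$, $y=\alpha e+\alpha'z_0$, $v_\pm=\tau_\pm v$ and $v_0=\tau_0e$. These curves realize all tangent directions, and their linear terms cancel.

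Client 0 contributes $M(\alpha'^2+\tau_0^2)$ to the quadratic term. When $\alpha'=0$, the other two clients contribute $\alpha^2/5+3\tau_\pm^2$ each. For large $M$, the Hessian is therefore positive definite. Thus the certificate can fail without Assumption 3.1, even when $r=1$.

## Appendix E. Proofs of Theorems 4 and 5

**Proof of Theorem 4.** Fix $e=e_q\notin U$. Put $\mu_i=\mu_{i,q}$ and $\epsilon_i=(S_i-\Sigma_i)e$. Use the notation of Appendix C.1 with $t=r$. Identity (8) becomes
$$c\,z_i^TA_iu_1=s\zeta_i(\mu_i-g_i)+z_i^T\epsilon_i .$$
Lemma 9(b) then gives
$$s\sum_i\zeta_i^2(\mu_i-g_i)=-\sum_i\zeta_iz_i^T\epsilon_i . \tag{12}$$

For one client, let $T=\sum_ju_j^TBu_j$. The compressions of $B$ to $U$ and to $K$ have norms at most $T$ and $b$, respectively. Since $B\succeq0$, it follows that $\beta\le T+b$. Using $\beta\ge\lambda_1(S_i)-\lambda_{k_i+1}(S_i)$, we obtain
$$\sum_ju_j^TA_iu_j=rb-T\le(r+1)b-\beta\le(r+1)(\mu_i-g_i-\gamma).$$

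Apply Lemma 9(c) with $m=u_j$ and all $v_i=0$, and sum over $j$. This gives $\gamma\sum_i\zeta_i^2\le\sum_i\zeta_i^2(\mu_i-g_i)$. By (12) and the Cauchy–Schwarz inequality,
$$s^2\sum_i\zeta_i^2\le\gamma^{-2}\sum_i\|\epsilon_i\|^2 .$$

Finally, $\sum_i\zeta_i^2=\sum_i(1-\|P_{V_i}y\|^2)\ge N\theta_{est}(X)$ and $s=\|(I-P_U)e_q\|$. Summing over $q$ proves the theorem, because $\|P_U-P_{U^\star}\|_F^2=2\sum_q\|(I-P_U)e_q\|^2$. ∎

**Proof of Theorem 5.** Let $\delta=\min_i(\lambda_{k_i}(\Sigma_i)-\nu_i)>0$. At $X^\star$, the quadratic form (11) is at least
$$\delta\sum_i\big(\|Q_i\Delta\|_F^2+\|F_i\|_F^2\big)\ge\delta\Big(N\theta\|\Delta\|_F^2+\sum_i\|F_i\|_F^2\Big).$$
So the Hessian is positive definite. By the implicit function theorem, there is a neighborhood $\mathcal O$ of $X^\star$ that contains exactly one stationary point whenever the $S_i$ are close to the $\Sigma_i$. We may assume that $\theta_{est}>\theta_0$ on $\mathcal O$.

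As $S_i\to\Sigma_i$, the objective converges in $C^2$ on the compact manifold $\mathcal M$. Any limit of sample SOSPs with $\theta_{est}\ge\theta_0$ is therefore a population SOSP with $\theta_{est}\ge\theta_0$. By Theorem 1, it equals $X^\star$. Any limit of sample global minima also equals $X^\star$.

For small $\sigma_0$, all these points lie in $\mathcal O$, and hence they coincide. If $X^\star$ is the only population SOSP, the same argument applies to all sample SOSPs. ∎

## Appendix F. Proofs of Theorem 6 and Proposition 7

**Proof of Theorem 6.** Call a subspace $L\subseteq(U^\star)^\perp$ with $1\le\dim L\le r$ *special for client $i$* if some local PC of that client is orthogonal to $L$, or if $V_i^\star\cap L\ne\{0\}$.

We first show that, almost surely, no $L$ is special for all clients. Let $D=\dim O(d-r)$. Fix $L$. Since $r+r_i\le d-r$, the set of $O_i$ for which $L$ is special is a semialgebraic null set. It thus has dimension at most $D-1$.

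The subspaces $L$ form a family of dimension at most $r(d-r)$. So the tuples $(L,O_1,\dots,O_N)$ with $L$ special for all clients form a semialgebraic set of dimension at most
$$r(d-r)+N(D-1)<ND .$$
Its projection onto $(O_1,\dots,O_N)$ is a null set. Here we used two standard facts about semialgebraic sets (Bochnak et al., 1998): projection does not increase dimension, and the dimension of a family is at most that of its base plus that of its largest fiber.

If $\theta=0$, a line common to all $V_i^\star$ is special for all clients. Hence $\theta>0$ almost surely. By Theorem 1, it remains to exclude absorbed points.

Let $X$ be absorbed, with $e_q\notin U$ lying in every $W_i$. Put $L=(I-P_{U^\star})U$, which is nonzero. Since $W_i$ is invariant and the local eigenvalues are simple, each local PC either lies in $W_i$ or is orthogonal to it.

If some local PC is orthogonal to $W_i$, it is orthogonal to $L$. Otherwise, $W_i$ contains both $V_i^\star$ and $U+\operatorname{span}(e_q)$. Their dimensions sum to $k_i+1$, so they share a nonzero vector. This vector is orthogonal to $U^\star$, and hence lies in $L$. In both cases $L$ is special for client $i$, so the existence of an absorbed point has probability zero. ∎

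**Proof of Proposition 7.** Give $\mathcal M$ the metric $N\|\Delta\|_F^2+\sum_i\|F_i\|_F^2$. The derivative of $\ell$ in the direction $(\Delta,F)$ is $-2\sum_i\langle Q_iS_i[U,V_i],[\Delta,F_i]\rangle$. So $Z=-\frac12\operatorname{grad}\ell$ has components
$$\Delta=\frac1N\sum_iQ_iS_iU,\qquad F_i=Q_iS_iV_i .$$

These are the update directions of the algorithm. Its generalized retractions preserve column spaces, and its deflation step preserves the sum of the global and local spaces. One round is therefore the map $\Phi(X)=R_X(\eta Z(X))$.

By compactness and Taylor's theorem, for all sufficiently small $\eta$,
$$\ell(X)-\ell(\Phi(X))\ge\eta\|Z(X)\|^2,\qquad \operatorname{dist}(X,\Phi(X))\le2\eta\|Z(X)\| .$$
These inequalities imply the strong descent conditions of Absil et al. (2005, Theorem 3.2). For an analytic objective, a sequence that satisfies those conditions and has an accumulation point converges to it. Their argument is local, so it applies in an analytic chart of $\mathcal M$. The first inequality shows that the limit is stationary.

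As $\eta\to0$, the map $\Phi$ tends to the identity in $C^1$. Thus $D\Phi$ is invertible everywhere for small $\eta$. At a stationary point, $D\Phi=I-\frac\eta2\operatorname{Hess}\ell$. This has an eigenvalue larger than one unless the point is an SOSP.

For a $C^1$ self-map of a manifold with everywhere invertible differential, the initial points that converge to such unstable fixed points form a null set (Lee et al., 2019, Theorem 2). Finally, if the Hessian is positive definite and $\eta$ is small, then $\|D\Phi\|<1$, so the point is attracting. ∎
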